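\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\title{A short proof of consensus and flocking on strongly connected digraphs with bounded delays and persistently excited links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponential consensus and flocking theorems of Cicolani, Continelli and Pignotti, under their original hypotheses. The interaction digraph is strongly connected, the delays are bounded, the links satisfy a Persistence Excitation Condition, and the influence function is positive, bounded and continuous. For flocking, the running minimum of the influence function, raised to the depth of the digraph, must also have a divergent integral. One identity for nonnegative solutions of a scalar linear system gives both the maximum principle and the contraction of the diameter. A telescoping sum then bounds the relative positions.
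\end{abstract}

\noindent\textbf{Keywords:} alignment models; Cucker--Smale model; digraphs; time delay; communication failures; Harnack inequality.

\section{Introduction}

The Hegselmann--Krause model of opinion formation \cite{HK} and the Cucker--Smale model of collective motion \cite{CS} both describe agents that move their state towards the states of their neighbors. For the first, one asks whether the opinions reach consensus. For the second, one asks whether the velocities align while the group stays bounded, which is called flocking.

Information takes time to travel, so delays enter both models. Consensus and flocking for delays of arbitrary size were obtained by Haskovec \cite{H} and Rodriguez Cartabia \cite{RC}, who estimate how much the diameter shrinks over a fixed period of time. For linear consensus systems with delay, see Moreau \cite{Mo} and Proskurnikov and Calafiore \cite{PC}.

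Links may also fail for a while, and some pairs of agents may never communicate. Failures are studied under persistence conditions in \cite{ABR,BF,Co}. Flocking on digraphs with delays, but without failures, is studied by Dong, Ha and Kim \cite{DHK}.

Cicolani, Continelli and Pignotti \cite{CCP} treat these features together. They consider a strongly connected digraph, bounded delays, persistently excited links, and a positive, bounded, continuous influence function. They prove exponential consensus and, under the divergence condition \eqref{div} below, exponential flocking. Their proof obtains a maximum principle by a first-exit-time argument, solves a Gronwall inequality for each successive agent of a path, and bounds the positions by differentiating a Lyapunov functional that contains a running maximum and an interpolated velocity diameter. Their later paper \cite{CCP2} allows rooted digraphs and decaying excitation. It relies on the same preliminary lemmas and on the same Gronwall estimates along a path.

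In this paper we prove both theorems of \cite{CCP} from one observation. Let $u$ be a nonnegative scalar solution of the underlying linear system, and let $K$ bound the total interaction rate of an agent. Then the derivative of $e^{Kt}u_i(t)$ is a sum of nonnegative terms.
\begin{itemize}
\item Discarding all the terms shows that $e^{Kt}u_i(t)$ is nondecreasing. The maximum principle follows, with no exit-time argument.
\item Keeping one term compares an agent with a neighbor. Multiplying these comparisons along a path gives a Harnack inequality, with no differential inequality left to solve. Two instances of it add up to the contraction of the diameter.
\end{itemize}
For the second-order model, the sum of the contraction estimates is a Riemann sum for the integral in \eqref{div}. This bounds the positions, and no diameter or functional has to be differentiated. The argument also improves the contraction constant of \cite{CCP} (Remark \ref{constant}).

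The ingredients have precedents, and our contribution is the reduction of the whole proof to these steps. The time windows and scalar projections are those of \cite{CCP}, which builds on \cite{H,RC}; propagation along paths is also used in \cite{DHK}. Comparing the upper and lower bounds with a single reference agent appears in \cite[Proposition 3.6]{CCP2}. Convex hulls of past velocities are used, for all-to-all interaction, by Haskovec and Rodriguez Cartabia \cite[Lemmas 6 and 7]{HR}. The weight $e^{Kt}$ is a standard device for cooperative systems, and deducing decay of oscillation from a Harnack inequality is classical, see Moser \cite{Moser}. Our telescoping sum is a discrete form of the argument of Ha and Liu \cite{HL}, which also underlies the functional in \cite{CCP}. No result of these papers is needed in the proofs.

Section \ref{first} contains the linear estimates and the consensus theorem. Section \ref{second} applies the same estimates to the velocities and proves the flocking theorem.

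\section{The first-order alignment model}\label{first}

Let $N\ge2$, and let $x_i(t)\in\R^d$, $i=1,\dots,N$, satisfy
\begin{equation}\label{HK}
\dot x_i(t)=\sum_{j\ne i}\frac{\chi_{ij}\alpha_{ij}(t)}{N-1}\,
\psi\bigl(x_i(t),x_j(t-\tau_{ij}(t))\bigr)\bigl(x_j(t-\tau_{ij}(t))-x_i(t)\bigr),\quad t>0,
\end{equation}
with continuous initial data on $[-\tau,0]$. The delays $\tau_{ij}$ are continuous and, for some $\tau>0$,
\begin{equation}\label{delay}
0\le\tau_{ij}(t)\le\tau,\qquad t\ge0.
\end{equation}
Throughout, a solution is continuous on $[-\tau,+\infty)$, is locally absolutely continuous on $[0,+\infty)$, and satisfies its equation almost everywhere.

The coefficient $\chi_{ij}\in\{0,1\}$ equals $1$ when agent $i$ receives information from agent $j\neq i$. These pairs $(i,j)$ are the arcs of a digraph $\mathcal G$. We write $\dist(i,j)$ for the least number of arcs in a path from $i$ to $j$, with $\dist(i,i)=0$. The digraph is \emph{strongly connected} if all these distances are finite, and its \emph{depth} is then $\gamma:=\max_{i,j}\dist(i,j)\ge1$.

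The weights $\alpha_{ij}:[0,+\infty)\to[0,1]$ are measurable and satisfy the Persistence Excitation Condition:
\begin{itemize}
\item[\bf(PE)] there are $T,\tilde\alpha>0$ such that $\displaystyle\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha$ for every $t\ge0$ and every arc $(i,j)$.
\end{itemize}
This condition remains true when $\tilde\alpha$ is decreased. We set
\[
L:=\gamma(T+\tau)+\tau,\qquad d(t):=\max_{i,j}|x_i(t)-x_j(t)|.
\]
The following is \cite[Theorem 2.1]{CCP}.

\begin{thm}\label{consensus}
Assume \eqref{delay} and {\bf(PE)}, and let $\mathcal G$ be strongly connected. Let $\psi:\R^d\times\R^d\to\R$ be positive, bounded and continuous. Then, for every solution of \eqref{HK}, there is $C>0$ such that
\[
d(t)\le\Bigl(\max_{i,j}\max_{r,s\in[-\tau,0]}|x_i(r)-x_j(s)|\Bigr)e^{-C(t-L)},\qquad t\ge0.
\]
\end{thm}

\subsection{Preliminary lemmas}

Once a solution is fixed, its interaction rates are just functions of time. We therefore study the linear system
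\begin{equation}\label{lin}
\dot y_i(t)=\sum_{j\ne i}a_{ij}(t)\bigl(y_j(t-\tau_{ij}(t))-y_i(t)\bigr),
\qquad a_{ij}\ge0,\quad\sum_{j\ne i}a_{ij}\le K,
\end{equation}
with measurable $a_{ij}$, a constant $K>0$, and delays as in \eqref{delay}. A forward shift of time preserves this form. Moreover, if $y$ is an $\R^d$-valued solution, $c\in\R$ and $v\in\R^d$, then $u_i=c+\langle y_i,v\rangle$ is a scalar solution of the same system.

\begin{lem}\label{key}
Let $b>0$ and let $u$ be a scalar solution of \eqref{lin} whose components are nonnegative on $[-\tau,b]$. Then each $w_i(t):=e^{Kt}u_i(t)$ is nondecreasing on $[0,b]$. Moreover, for $j\ne i$ and $0\le s\le b-T-\tau$,
\begin{equation}\label{step}
w_i(s+T+\tau)\ge w_j(s)\int_{s+\tau}^{s+\tau+T}a_{ij}(t)\,dt.
\end{equation}
\end{lem}

\begin{proof}
For almost every $t\in(0,b)$,
\[
\dot w_i(t)=\Bigl(K-\sum_{j\ne i}a_{ij}(t)\Bigr)w_i(t)
+\sum_{j\ne i}a_{ij}(t)\,e^{K\tau_{ij}(t)}\,w_j(t-\tau_{ij}(t)).
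\]
Every term on the right is nonnegative, which proves the monotonicity. If $t\ge s+\tau$, then $t-\tau_{ij}(t)\ge s$, so the $j$-th term alone gives $\dot w_i(t)\ge a_{ij}(t)w_j(s)$. Integrate over $[s+\tau,s+\tau+T]$ and use $w_i(s+\tau)\ge0$.
\end{proof}

\begin{defn}\label{hull}
Let $y$ be an $\R^d$-valued solution of \eqref{lin}. For $n\in\N_0$, let $I_n:=[nL-\tau,nL]$, and let $H_n$ be the convex hull of $\{y_i(s):1\le i\le N,\ s\in I_n\}$. This is a compact convex set of diameter
\[
D_n:=\max_{i,j}\max_{r,s\in I_n}|y_i(r)-y_j(s)|.
\]
\end{defn}

\begin{lem}\label{maxpr}
We have $y_i(t)\in H_n$ for all $i$ and all $t\ge nL-\tau$. In particular, $|y_i(t)-y_j(t)|\le D_n$ for such $t$, and $D_{n+1}\le D_n$.
\end{lem}

\begin{proof}
By a shift of time, take $n=0$. Fix $v\in\R^d$ and $b>0$, and let $M$ be the maximum of $\langle y_i(t),v\rangle$ over all $i$ and all $t\in[-\tau,b]$. Lemma \ref{key} applies to $u_i:=M-\langle y_i,v\rangle$. It shows that if $u_i(t)=0$ for some $t\in(0,b]$, then $u_i(0)=0$. Hence $M$ is attained at a time in $I_0$. As $v$ and $b$ are arbitrary, $y_i(t)$ lies in every closed half-space containing $H_0$, and so in $H_0$.
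\end{proof}

\subsection{Consensus estimate}

The next proposition serves for both models.

\begin{prop}\label{contr}
Let $\mathcal G$ be strongly connected and let $y$ solve \eqref{lin}. Let $n\in\N_0$ and $\eta\in(0,1]$, and suppose that
\begin{equation}\label{exc}
\int_Ja_{ij}(t)\,dt\ge\eta
\end{equation}
for every arc $(i,j)$ and every interval $J\subset[nL,(n+1)L]$ of length $T$. Then
\begin{equation}\label{shrink}
D_{n+1}\le(1-\theta)D_n,\qquad\theta:=e^{-KL}\eta^\gamma\in(0,1).
\end{equation}
If the hypothesis holds for all $n$ with the same $\eta$, then
\begin{equation}\label{decay}
\max_{i,j}|y_i(t)-y_j(t)|\le D_0\,e^{-C(t-L)}\quad\text{for }t\ge0,\qquad C:=\frac1L\ln\frac1{1-\theta}.
\end{equation}
\end{prop}

\begin{proof}
For \eqref{shrink} we may take $n=0$. Put $h:=T+\tau$, so that $I_1=[\gamma h,L]$. Let $u$ be a nonnegative scalar solution, and let $w$ be as in Lemma \ref{key}. For $0\le s\le L-h$ we have
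\[
w_i(s+h)\ge\eta\,w_j(s)\qquad\text{if $(i,j)$ is an arc or $i=j$.}
\]
The first case is \eqref{step}; the second follows from monotonicity and $\eta\le1$. If $\dist(i,k)\le\gamma$, we apply this inequality $\gamma$ times along a shortest path from $i$ to $k$, repeating a vertex if necessary, and get $w_i(\gamma h)\ge\eta^\gamma w_k(0)$. Since $w_i$ is nondecreasing, we obtain the Harnack inequality
\begin{equation}\label{harnack}
u_i(t)\ge\theta\,u_k(0)\qquad\text{for }t\in I_1\text{ and }\dist(i,k)\le\gamma.
\end{equation}

Now choose indices $i,j$, times $r,s\in I_1$ and a unit vector $v$ such that $D_1=\langle y_i(r)-y_j(s),v\rangle$. Take an index $k$ with $\dist(i,k)\le\gamma$ and $\dist(j,k)\le\gamma$; by the definition of $\gamma$, any index will do. Let $m$ and $M$ be the minimum and the maximum of $\langle\cdot,v\rangle$ on $H_0$. By Lemma \ref{maxpr}, the scalar solutions $M-\langle y,v\rangle$ and $\langle y,v\rangle-m$ are nonnegative. Thus \eqref{harnack} gives
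\begin{align*}
M-\langle y_i(r),v\rangle&\ge\theta\bigl(M-\langle y_k(0),v\rangle\bigr),\\
\langle y_j(s),v\rangle-m&\ge\theta\bigl(\langle y_k(0),v\rangle-m\bigr).
\end{align*}
Adding the two lines, we find $D_1\le(1-\theta)(M-m)\le(1-\theta)D_0$.

Finally, let $t\in[nL,(n+1)L]$. By Lemma \ref{maxpr} and \eqref{shrink}, the left side of \eqref{decay} is at most $(1-\theta)^nD_0=e^{-CnL}D_0\le e^{-C(t-L)}D_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consensus}]
Let $K:=\|\psi\|_\infty$, and decrease $\tilde\alpha$ so that $\tilde\alpha K\le1$. The solution $y=x$ satisfies \eqref{lin} with
\[
a_{ij}(t):=\frac{\chi_{ij}\alpha_{ij}(t)}{N-1}\,\psi\bigl(x_i(t),x_j(t-\tau_{ij}(t))\bigr).
\]
By Lemma \ref{maxpr}, all opinions stay in the compact set $H_0$. Let $\psi_0>0$ be the minimum of $\psi$ on $H_0\times H_0$. By {\bf(PE)}, condition \eqref{exc} holds for all $n$ with $\eta=\tilde\alpha\psi_0/(N-1)\le1$. Then \eqref{decay} is the desired estimate.
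\end{proof}

\begin{oss}\label{constant}
The contraction constant obtained here is
\[
\theta=e^{-K(\gamma(T+\tau)+\tau)}\Bigl(\frac{\tilde\alpha\psi_0}{N-1}\Bigr)^{\gamma}.
\]
The corresponding constant in \cite[Proposition 2.8]{CCP} has $\frac12(\gamma^2+3\gamma)$ in place of $\gamma$ in the exponential, and is therefore smaller.
\end{oss}

\section{The second-order alignment model}\label{second}

Keep the digraph, the delays and the weights of Section \ref{first}. Positions $x_i(t)\in\R^d$ and velocities $v_i(t)\in\R^d$ now satisfy, for $t>0$,
\begin{equation}\label{CS}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}a_{ij}(t)\bigl(v_j(t-\tau_{ij}(t))-v_i(t)\bigr),
\end{equation}
where
\[
a_{ij}(t):=\frac{\chi_{ij}\alpha_{ij}(t)}{N-1}\,\tilde\psi\bigl(|x_i(t)-x_j(t-\tau_{ij}(t))|\bigr).
\]
The initial positions and velocities are arbitrary continuous functions on $[-\tau,0]$; we do not require $\dot x_i=v_i$ there. We write
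\begin{gather*}
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,\\
\phi(r):=\min_{\sigma\in[0,r]}\tilde\psi(\sigma),\qquad r\ge0.
\end{gather*}
The following is the main result of \cite{CCP}, Theorem 3.1 there.

\begin{thm}\label{flocking}
Assume \eqref{delay} and {\bf(PE)}, and let $\mathcal G$ be strongly connected, with depth $\gamma$. Let $\tilde\psi:\R\to\R$ be positive, bounded and continuous, with
\begin{equation}\label{div}
\int_0^{+\infty}\phi(r)^\gamma\,dr=+\infty.
\end{equation}
Then, for every solution of \eqref{CS}, there are $d^*,\mu>0$ such that $d_X(t)\le d^*$ for all $t\ge-\tau$, and
\begin{equation}\label{vel}
d_V(t)\le\Bigl(\max_{i,j}\max_{r,s\in[-\tau,0]}|v_i(r)-v_j(s)|\Bigr)e^{-\mu(t-L)},\qquad t\ge0.
\end{equation}
\end{thm}

\subsection{A preliminary lemma}

The velocities solve \eqref{lin} with $K:=\|\tilde\psi\|_\infty$, and we again arrange that $\tilde\alpha K\le1$. From now on, $H_n$ and $D_n$ refer to $y=v$. Set
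\[
A:=\max_i\max_{r,s\in[-\tau,0]}|x_i(r)-x_i(s)|+\tau\max_i\max_{s\in[-\tau,0]}|v_i(s)|,
\]
and define the nondecreasing sequence
\begin{equation}\label{R}
R_0:=A+\max_{s\in[-\tau,0]}d_X(s)+LD_0,\qquad R_{n+1}:=R_n+LD_n.
\end{equation}

\begin{lem}\label{pos}
For $t\in[nL,(n+1)L]$ and all $i,j$,
\[
|x_i(t)-x_j(t-\tau_{ij}(t))|\le A+d_X(t)\le R_n.
\]
\end{lem}

\begin{proof}
By Lemma \ref{maxpr}, no speed ever exceeds the largest initial speed. Splitting $[t-\tau_{ij}(t),t]$ at $0$ if necessary, we get $|x_j(t)-x_j(t-\tau_{ij}(t))|\le A$. This gives the first inequality. The same lemma gives $d_V\le D_p$ on $[pL,(p+1)L]$, and $D_n\le D_0$. Hence
\[
d_X(t)\le d_X(0)+L\sum_{p=0}^{n}D_p\le d_X(0)+LD_0+L\sum_{p=0}^{n-1}D_p\le R_n-A.\qedhere
\]
\end{proof}

\subsection{The flocking estimate}

\begin{proof}[Proof of Theorem \ref{flocking}]
By Lemma \ref{pos} and {\bf(PE)}, condition \eqref{exc} holds on $[nL,(n+1)L]$ with $\eta=\tilde\alpha\phi(R_n)/(N-1)\in(0,1]$. Proposition \ref{contr} then gives
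\[
C^*\phi(R_n)^\gamma D_n\le D_n-D_{n+1},\qquad C^*:=e^{-KL}\Bigl(\frac{\tilde\alpha}{N-1}\Bigr)^\gamma.
\]
Since $\phi$ is nonincreasing and $R_{n+1}-R_n=LD_n$,
\[
\int_{R_n}^{R_{n+1}}\phi(r)^\gamma\,dr\le L\,\phi(R_n)^\gamma D_n\le\frac L{C^*}\,(D_n-D_{n+1}).
\]
Summing, we obtain
\begin{equation}\label{tele}
\int_{R_0}^{R_n}\phi(r)^\gamma\,dr\le\frac{LD_0}{C^*},\qquad n\in\N_0.
\end{equation}
By \eqref{div}, there is $d^*>0$ with $R_n\le d^*$ for all $n$. Lemma \ref{pos} and the definition of $R_0$ show that $d_X\le d^*$ on $[-\tau,+\infty)$. Condition \eqref{exc} now holds for all $n$ with the single value $\eta=\tilde\alpha\phi(d^*)/(N-1)$. So \eqref{decay} gives \eqref{vel}, with
\[
\mu=\frac1L\ln\frac1{1-C^*\phi(d^*)^\gamma}.\qedhere
\]
\end{proof}

\begin{oss}
By \eqref{tele}, the conclusion of Theorem \ref{flocking} also holds when \eqref{div} fails, provided that the initial data satisfy $\int_{R_0}^{+\infty}\phi(r)^\gamma\,dr>LD_0/C^*$.
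\end{oss}

\begin{oss}
Strong connectivity was used only to choose the index $k$ in the proof of Proposition \ref{contr}. Both theorems therefore hold, with the same proofs, if it is replaced by the finiteness of
\[
\kappa:=\max_{i,j}\min_k\max\{\dist(i,k),\dist(j,k)\},
\]
and $\gamma$ is replaced by $\kappa$ everywhere, including in $L$ and in \eqref{div}. We have $\kappa\le\max_i\dist(i,k)$ for every $k$, so this covers all digraphs in which the information of one agent can reach every other. Such rooted digraphs are considered in \cite{CCP2,DHK}. A graph parameter of this kind is used by Cotil \cite{Cotil} for the model without delays or failures.
\end{oss}

\begin{thebibliography}{99}

\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Consensus and flocking under communication failure, arXiv:2407.10306.

\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker--Smale systems, \emph{Systems Control Lett.} 152 (2021); arXiv:1904.01368.

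\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), doi:10.1007/s10884-025-10452-4. Statement numbers and constants are quoted from the July 2024 version, arXiv:2407.06647.

\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

\bibitem{Co} E. Continelli, A note on the Cucker--Smale model with time delay and communication failures, arXiv:2501.17743.

\bibitem{Cotil} A. Cotil, Flocking of the Cucker--Smale and Motsch--Tadmor models on general weighted digraphs via a probabilistic method, arXiv:2202.04899.

\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.

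\bibitem{DHK} J.-G. Dong, S.-Y. Ha and D. Kim, Interplay of time-delay and velocity alignment in the Cucker--Smale model on a general digraph, arXiv:1812.00857.

\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker--Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.

\bibitem{H} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, arXiv:2010.14071.

\bibitem{HR} J. Haskovec and M. Rodriguez Cartabia, Flocking with finite communication speed: a Doppler-inspired Lyapunov approach, arXiv:2610.33170.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no. 3.

\bibitem{Mo} L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010.

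\bibitem{Moser} J. Moser, On Harnack's theorem for elliptic differential equations, \emph{Comm. Pure Appl. Math.} 14 (1961), 577--591.

\bibitem{PC} A. V. Proskurnikov and G. Calafiore, New results on delay robustness of consensus algorithms, arXiv:2009.02714.

\bibitem{RC} M. Rodriguez Cartabia, The Cucker--Smale model with time delay, arXiv:2008.09530.

\end{thebibliography}
\end{document}
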